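# How many responses make a synapse certain in a recurrent threshold-linear network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state responses of a threshold-linear network confine its weights to a solution space, and a synapse is called certain if its sign is the same throughout that space. Existing theory treats data sets with no more stimuli than synapses and draws its predictions largely from a bound on the weight norm. Here we ask when synapses become certain as responses to random stimuli accumulate. We answer this for Gaussian stimuli and a broad class of recurrent networks with more input neurons than driven neurons. A neuron with $N$ candidate synapses is fully determined once it has been active for $N$ stimuli. When it is $d$ active responses short, we prove that each weight can still vary by an explicit multiple of $(d/N)^{3/2}$. Typical synapses therefore become certain in a window of width $N^{2/3}$ just before the weights are determined, and we compute the profile of this transition. Closer to the end, the number of uncertain synapses is proportional to $d^{3/2}$, independently of $N$. These predictions come from the stimuli to which the neuron does not respond. No valid norm bound changes them, not even the exact norm.

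## I. INTRODUCTION

Neural activity can often be recorded in circuits whose wiring is unknown. Many weight matrices usually fit such recordings, so the safest anatomical predictions are those on which all of them agree. Biswas and Fitzgerald [1] developed this idea for steady states of threshold-linear networks. Each stimulus that activates a neuron imposes an equality on its incoming weights, and each stimulus that leaves it silent imposes an inequality. They called a synapse *certain* if it is nonzero in every solution whose norm is at most $W$, and derived a certainty condition for orthonormal activity patterns. Later work extended the theory to correlated patterns and ellipsoidal bounds [2].

Both papers fix a data set with $P\le N$ stimuli, where $N$ is the number of candidate synapses onto a neuron. An experimenter faces a different question: how long must the experiment run before synapses become certain? A heuristic estimate in [1] suggests that a finite fraction are already certain when $P\le N$. Alternatively, nothing might be certain until there are enough equalities to solve for all the weights. For randomly stimulated networks, neither picture is correct.

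Several results bear on this question. A single threshold-linear neuron with Gaussian inputs and generic weights can be recovered exactly at $P/N=2$, and its silent responses do not shift that threshold [3]. Conic geometry locates related feasibility thresholds when the number of free dimensions is proportional to $P$ [4, 5]. Predictions shared by all consistent classifiers are studied in learning theory [6]. Closest to our geometry are results on polytopes cut out by independent random halfspaces. Powell and Whitehouse [7] bounded the radius of such polytopes up to a constant. Kabluchko [8] showed that the zero cell of an isotropic Poisson hyperplane tessellation of $\mathbb R^d$ has asymptotically $\sqrt{2\pi/3}\,d^{3/2}$ facets on average. None of these results says when an individual weight acquires a definite sign. They also do not cover recurrent networks, whose presynaptic activity is rectified and correlated by the very weights being inferred.

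Our analysis determines, with the exact constant, how far the solution space of such a network extends in any prescribed direction. The key observation is that some input directions never reach the driven population. These directions remain exactly Gaussian after we condition on all recurrent activity, and they reduce the problem to a random linear program.

Section II illustrates the mechanism in two dimensions. Section III defines the model and gives the geometry of its solution space. Section IV derives the consequences for certain synapses, and Section V discusses their scope. The Appendices contain the proofs.

## II. AN ILLUSTRATIVE TOY PROBLEM

Consider a neuron $y=\Phi(w_1x_1+w_2x_2)$, where $\Phi(s)=\max(0,s)$, with true weights $(1,2)$. The stimulus $(1,1)$ evokes $y=3$. This leaves the line $w_1+w_2=3$, on which either weight can have either sign.

The stimuli $(1,-1)$ and $(-3,1)$ evoke no response. They cut the line down to the segment $3/4\le w_1\le 3/2$. Both synapses are now certain, although the weights are undetermined and no norm bound was used.

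A heuristic count indicates what happens for large $N$. Suppose that the active responses leave $d$ free dimensions. Of order $N$ stimuli have been silent, so their distances below threshold are spaced by about $1/N$. Enclosing a $d$-dimensional region takes of order $d$ inequalities, which suggests a radius of $d/N$. A synaptic axis has a projection of length about $\sqrt{d/N}$ onto the free dimensions, so one weight can move by about $(d/N)^{3/2}$. This matches the typical weight, $N^{-1/2}$, when $d\approx N^{2/3}$. We now turn this count into a theorem.

## III. SOLUTION SPACE GEOMETRY

**Network and stimuli:** As in [1], $\mathcal I$ input neurons with rates $x$ drive $\mathcal D$ recurrently connected neurons with rates $y$. Steady states satisfy

$$y=\Phi(\eta),\qquad \eta=Jy+Fx-\theta. \tag{1}$$

The thresholds $\theta$ are known, and $\theta=0$ gives the model of [1]. Stimuli are drawn independently from $\mathcal N(0,\Xi)$, and all rates are recorded exactly. We fix a constant $K\ge2$ and make three assumptions.

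* **(A1)** $J$ has zero diagonal, $\|J\|\le K$, and $v\cdot Jv\le(1-1/K)|v|^2$ for all $v$.
* **(A2)** $\mathcal D\le(1-1/K)\mathcal I$, and the singular values of $F$ and $\Xi$ lie in $[1/K,K]$.
* **(A3)** Each driven neuron is active with probability between $1/K$ and $1-1/K$.

Assumption (A1) is a standard stability condition, and it makes the steady state unique. The weights may be dense and asymmetric, and $\mathcal D$ may be proportional to $\mathcal I$. Any $J$ and $F$ obeying (A1) and (A2) admit thresholds for which (A3) holds with a larger constant (Appendix A).

**The solution space of a target neuron:** The constraints on different rows of the weight matrix decouple [1], so we focus on driven neuron 1. Its presynaptic activity is

$$z=(y_2,\dots,y_{\mathcal D},x)\in\mathbb R^N,\qquad N=\mathcal I+\mathcal D-1,$$

and we write $w^*$ for its true incoming weights. A *solution* is a vector $w$ with $\Phi(w\cdot z_\mu-\theta_1)=y_{\mu1}$ for every presented stimulus $\mu$. Let $\mathcal V_d$ be the convex set of solutions at the moment when the target has been active for $N-d$ stimuli.

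Three statistics of the network will matter:

* the probability $f$ that the target is active;
* the probability density $\rho$ of its drive $\eta_1$ just below zero;
* the matrix $\Sigma=\mathbb E[zz^T\mid\eta_1>0]$.

We show in Appendix A that $\rho$ is bounded above and below and that $\Sigma^{-1}$ is bounded. Define

$$\|e\|_*=\sqrt{e^T\Sigma^{-1}e},\qquad r(d)=\sqrt{\frac{2\pi}{3}}\;\frac f\rho\left(\frac dN\right)^{3/2}. \tag{2}$$

All limits are taken as $N\to\infty$ along an arbitrary sequence of networks with the same $K$. We write w.h.p. for "with probability tending to one." The letters $c$ and $L$ denote positive constants that depend only on $K$ and may change between lines.

**Theorem 1.** *Let $d\to\infty$ with $d=o(N/\log N)$. Then w.h.p. $\mathcal V_d$ lies within distance $Ld/N$ of $w^*$. For any deterministic nonzero $e\in\mathbb R^N$,*

$$\frac{\max_{w\in\mathcal V_d}\;e\cdot(w-w^*)}{\|e\|_*\,r(d)}\longrightarrow1\quad\text{in probability}. \tag{3}$$

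*Moreover, $\mathcal V_0=\{w^*\}$ w.h.p.*

Since the sequence of vectors $e$ is arbitrary, the probability of a given relative error in Eq. (3) tends to zero uniformly in $e$. In each prescribed direction, the solution space thus extends as far as an ellipsoid centered on the true weights. The ratio $\mathcal D/\mathcal I$ does not appear, and recurrence enters only through $f$, $\rho$ and $\Sigma$.

## IV. CERTAIN SYNAPSES

**A certainty condition for each synapse:** We call a weight bound *valid* if $|w^*|\le W\le\infty$. Synapse $m$ is certain if no solution with $|w|\le W$ has $w_m=0$. By convexity, all these solutions then give it the same sign. Define its *partial strength* as

$$s_m=\frac{|w^*_m|}{\sqrt{(\Sigma^{-1})_{mm}}}. \tag{4}$$

This is the root mean square, over active responses, of the part of its drive that cannot be linearly predicted from the other presynaptic neurons.

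**Theorem 2.** *Let $d$ be as in Theorem 1 and fix $0<\varepsilon<1$. The following hold for $\mathcal V_d$, uniformly in $m$ and in the valid bound $W$.*

*(a) If $s_m\ge(1+\varepsilon)r(d)$, then synapse $m$ is certain w.h.p.*

*(b) If $s_m\le(1-\varepsilon)r(d)$, then synapse $m$ is uncertain w.h.p., provided that $m$ lies outside a deterministic set of at most $L/\varepsilon^2$ synapses. No exceptions are needed when $W=\infty$.*

Weak synapses therefore become certain in order of their partial strengths. Even knowing that $|w|\le|w^*|$ does not advance this schedule.

**The critical window:** We next fix the total number of stimuli and write

$$P=\frac{N-\lambda_NN^{2/3}}{f}.$$

**Theorem 3.** *The following hold for every valid weight bound.*

*(a) If $\lambda_N\to\infty$, then the fraction of certain synapses tends to zero in probability.*

*(b) Suppose that the empirical distribution of the numbers $\sqrt N(\rho/f)s_m$ converges weakly to a distribution function $\mathcal G$ that is continuous on $(0,\infty)$. If $\lambda_N\to\lambda\in(0,\infty)$, then the fraction of certain synapses converges in probability to*

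$$1-\mathcal G\!\left(\sqrt{2\pi/3}\;\lambda^{3/2}\right). \tag{5}$$

Part (a) needs no assumption on the distribution of weights. It covers the whole regime $P\le N$, because $f\le1-1/K$. This does not contradict the estimate in [1]. There the responses are drawn so that the smallest solution lies within a relative distance $O(1/N)$ of the bound. That estimate does not carry over to responses generated by a randomly stimulated network in our class.

**The last uncertain synapses:** Let $\nu(t)$ be the number of synapses with $s_m\le t$. The next theorem applies when the scaled strengths $\sqrt N s_m$ have a positive density $g_0$ at zero.

**Theorem 4.** *Let $1\ll d\ll N^{2/3}$ and $r=r(d)$. Suppose that $\nu(tr)=(1+o(1))g_0N^{3/2}tr$ for each fixed $t>0$, and that $\nu(tr)\le Kg_0N^{3/2}tr$ for all $t\ge1$. Then, for every valid bound, the number of uncertain synapses in $\mathcal V_d$ is*

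$$(1+o_P(1))\;g_0\sqrt{\frac{2\pi}{3}}\;\frac f\rho\;d^{3/2}. \tag{6}$$

**A feedforward example:** Take $\mathcal D=1$, $\theta=0$, white stimuli, and independent weights $w^*_m\sim\mathcal N(0,1/N)$. Then $f=1/2$, $\rho\to1/\sqrt{2\pi}$, and $\Sigma$ is the identity by symmetry. The hypotheses of Theorem 4 hold w.h.p. with $g_0=\sqrt{2/\pi}$, by Chebyshev's inequality for the binomial counts at dyadic values of $t$.

After $P=2N-2\lambda N^{2/3}$ stimuli, the fraction of certain synapses tends to

$$\operatorname{erfc}\!\left(\frac{\pi\lambda^{3/2}}{\sqrt6}\right).$$

Half of the synapses are certain at $P\approx2N-1.03\,N^{2/3}$.

Eq. (6) reduces to $\sqrt{2\pi/3}\,d^{3/2}$, which is Kabluchko's facet count [8]. This is an independent check on the constant. Heuristically, the $N$ hyperplanes $w_m=0$ resemble a second sample of the roughly $N$ silent stimuli. The number of them that cut the solution space should then match its number of facets.

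## V. DISCUSSION

We have determined when random stimulation makes synapses certain. Each neuron has its own transition at $P\approx N/f$, so a network is revealed neuron by neuron, beginning with the most frequently active. Within a neuron, typical synapses become certain over the last $O(N^{2/3})$ stimuli.

The window exists because of the threshold. If the silent responses are discarded and $W=\infty$, every weight remains unbounded until $d=0$ (Appendix D). Silent responses leave the recovery threshold unchanged [3], yet they fix the signs of all but order $d^{3/2}$ weights while $d$ dimensions remain free.

Two natural refinements of the ensemble leave these conclusions intact. One is the norm bound, by Theorem 2. The other is stability. Every solution in $\mathcal V_d$ changes one row of the network by $o(1)$, so the modified network still satisfies (A1) with $2K$ in place of $K$.

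Our proofs require Gaussian stimuli, exact recordings, and more input neurons than driven neurons. They do not give sharp transition times for the few synapses with partial strength of order one. Noise will enlarge the solution space, and the precision needed to resolve the window remains to be determined. Designed stimuli may also do much better than random ones.

## APPENDICES

We use Gaussian concentration and the Poincaré, Efron–Stein and Sudakov–Fernique inequalities in their standard forms [9]. We write $I$ for an identity matrix, $\mathbb E_+$ for expectation given $\eta_1>0$, and $u=Fx-\theta$. The covariance $F\Xi F^T$ of $u$ has eigenvalues in $[c,L]$. So does the conditional covariance of any group of its coordinates given the rest.

### A. Statistics of the Presynaptic Activity

*Steady states:* Put $U(\eta)=\eta-J\Phi(\eta)$, so that Eq. (1) reads $U(\eta)=u$. For any two states, $(y-y')\cdot(\eta-\eta')\ge|y-y'|^2$. Hence (A1) gives

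$$(y-y')\cdot(u-u')\ge|y-y'|^2/K.$$

It follows that $|y-y'|\le K|u-u'|$ and $|\eta-\eta'|\le(1+K^2)|u-u'|$. The image of $U$ is therefore closed, and it is open by invariance of domain. Thus $U$ is a bi-Lipschitz bijection. The same argument applies to every subnetwork.

Fix $u$ outside a set $X$ of neurons. Then

$$u_X\mapsto\eta_X\ \text{ is a bijection, and it and its inverse are }L\text{-Lipschitz}. \tag{A.1}$$

Indeed, $\eta_X$ determines the steady state of the remaining subnetwork in a Lipschitz way, and this determines $u_X=\eta_X-(Jy)_X$.

The vectors $\eta$, $y$ and $z$ are $L$-Lipschitz functions of the standard Gaussian vector $\Xi^{-1/2}x$. Concentration and (A3) give $|\mathbb E\eta_j|\le L$, and hence $\mathbb E\eta_j^2\le L$.

To see that (A3) can always be arranged, take $\theta=-U(v)$. Then $\mathbb E\eta-v$ is a bounded continuous function of $v$, so Brouwer's theorem gives a $v$ with $\mathbb E\eta=0$. Each $\eta_j$ now has mean zero and bounded fourth moment, and its variance is at least $c$ by (A.1). It therefore takes each sign with probability at least $c$.

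*The drive near threshold:* Let $y^\circ$ be the steady state of the network with neuron 1 deleted, and put $\eta^\circ=u_1+\sum_{j\ne1}J_{1j}y^\circ_j$. A silent neuron does not affect the others. By uniqueness, $\eta_1\le0$ exactly when $\eta^\circ\le0$, and the two are then equal. As above, $\mathbb E(\eta^\circ)^2\le L$.

Given $u_2,\dots,u_{\mathcal D}$, the variable $\eta^\circ$ is Gaussian with variance in $[c,L]$. Its conditional mean has second moment at most $L$. The density of $\eta^\circ$ is therefore $L$-Lipschitz, and its value at zero satisfies

$$c\le\rho\le L. \tag{A.2}$$

*No combination of presynaptic rates is redundant:* We use a Cramér–Rao argument with test functions that vanish near the thresholds.

**Lemma 1.** *For $a,a'\in\mathbb R^{\mathcal D}$ with $a_1=0$, the variable $\ell=a\cdot y+a'\cdot u$ satisfies $\operatorname{Var}_+\ell\ge c(|a|^2+|a'|^2)$.*

*Proof.* We first show that, for $j\ne1$ and either sign,

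$$\Pr(\eta_1\in[1,2],\ \pm\eta_j\in[1,2])\ge c. \tag{A.3}$$

Take $X=\{1,j\}$. With probability at least $1/2$, both $|\eta_X|$ and the distance of $u_X$ from its conditional mean are at most $L$. So, for a set of outside values of probability at least $1/2$, some point within $L$ of the conditional mean is mapped to within $L$ of the origin. By (A.1), the preimage of the square in (A.3) then contains a disc of radius $c$ within distance $L$ of that mean. This disc has conditional probability at least $c$, which proves (A.3). Taking $X=\{1\}$ likewise gives $\Pr(\eta_1\in[1,2])\ge c$.

Set $\alpha=a+a'-J^Ta'$, $\beta_1=0$, and $\beta_j=a'_j$ for $j\ne1$. On the region $\eta_1>0$, the derivative $\partial\ell/\partial\eta_j$ equals $\alpha_j$ where $\eta_j>0$ and $\beta_j$ where $\eta_j<0$. Since $a_1=J_{11}=0$, we have $|a'_1|\le|\alpha_1|+K|\beta|$. Consequently

$$|a|^2+|a'|^2\le L(|\alpha|^2+|\beta|^2).$$

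On each open orthant $U$ is linear. The density of $\eta$ there is a constant times $e^{-H}$, where $H$ is quadratic and $\|\nabla^2H\|\le L$. Fix a smooth function $\psi\ge0$ that is supported in $[1/2,3]$ and equals one on $[1,2]$. Define

$$v_j=\alpha_j\psi(\eta_j)+\beta_j\psi(-\eta_j),\qquad Y=\sum_j\left(v_j\,\partial_jH-v_j'\right).$$

Because $v_j$ vanishes near $\eta_j=0$, integration by parts within each orthant produces no boundary terms. Thus $\mathbb E_+[Y\chi]=\mathbb E_+[v\cdot\nabla\chi]$ whenever $\chi$ is smooth on each orthant and grows at most polynomially.

Taking $\chi=1$ gives $\mathbb E_+Y=0$. Taking $\chi=\ell$ and using (A.3) gives

$$\mathbb E_+[Y\ell]=\sum_j\mathbb E_+\!\left[\alpha_j^2\psi(\eta_j)+\beta_j^2\psi(-\eta_j)\right]\ge c(|\alpha|^2+|\beta|^2).$$

Finally, take $\chi=Y$ and use $\mathbb E_+[v_jv_j'\partial_jH]=\mathbb E_+[v_j'^2+v_jv_j'']$. This gives

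$$\mathbb E_+Y^2=\mathbb E_+\Big[v^T\nabla^2H\,v+\sum_jv_j'^2\Big]\le L(|\alpha|^2+|\beta|^2).$$

The Cauchy–Schwarz inequality completes the proof. ∎

*Separating the unseen input directions:* Put

$$k=2\mathcal D-1,\qquad n=\mathcal I-\mathcal D,$$

so that $k+n=N$ and $n\ge cN$. Let $b\in\mathbb R^k$ be the vector $(y_2,\dots,y_{\mathcal D},Fx)$ multiplied by the inverse square root of its active second-moment matrix. By Lemma 1, that inverse square root has norm at most $L$.

Let $g\in\mathbb R^n$ contain the coordinates of $\Xi^{-1/2}x$ in an orthonormal basis of $\ker(F\Xi^{1/2})$. Then $g$ is standard Gaussian and **independent of $(b,\eta)$**.

We can write $(b,g)=\Omega z$ with $\Omega$ invertible and $\|\Omega\|\le L$. Since $\Omega\Sigma\Omega^T=I$,

$$\|e\|_*=|\Omega e|,\qquad\|\Sigma^{-1}\|\le L. \tag{A.4}$$

For the unit vector $e_m$ along synapse $m$, we have $\|e_m\|_*\ge\Sigma_{mm}^{-1/2}\ge c$. Also $|w^*|\le L$. Let $a$ be the feedforward part of $w^*$, padded with zeros. Then $\|w^*\|_*\ge a\cdot w^*/\sqrt{a^T\Sigma a}\ge c$.

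For a deterministic matrix $T$, the variable $|Tb|$ is $L\|T\|$-Lipschitz in $\Xi^{-1/2}x$. It concentrates about its mean, also after conditioning on an event of probability at least $c$. Since $\mathbb E_+|Tb|^2=\|T\|_{\rm HS}^2$, this mean is within $L\|T\|$ of $\|T\|_{\rm HS}$. Hence

$$\Pr\left(\big|\,|Tb|-\|T\|_{\rm HS}\big|>t\|T\|\right)\le Le^{-ct^2}, \tag{A.5}$$

both unconditionally and given any such event. Taking $T$ to be a row vector shows that $b$ is uniformly subgaussian and that $|\mathbb Eb|\le L$.

### B. The Gram Matrix of the Active Responses

**Lemma 2.** *Let $0\le d=o(N)$. Let $B$ have $N-d$ independent rows, each distributed as $b$ given $\eta_1>0$, and put $M=B^TB$. Then $M\succeq cNI$ w.h.p. For any deterministic unit vector $p$,*

$$1+\operatorname{tr}M^{-1}=N/n+o_P(1),\qquad n\,p^TM^{-1}p=1+o_P(1).$$

*Proof.* We use the standard resolvent argument [10]. For now, allow any number $C$ of rows with $k+n/3\le C\le N$. Fix $\varepsilon>0$, put $Q=(M+\varepsilon NI)^{-1}$, and let $\gamma=\mathbb E\operatorname{tr}Q$. Let $Q_\mu$ be the same matrix with row $b_\mu$ omitted.

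The Sherman–Morrison formula gives

$$Qb_\mu=\frac{Q_\mu b_\mu}{1+b_\mu^TQ_\mu b_\mu},\qquad 0\le\operatorname{tr}(Q_\mu-Q)\le\frac1{\varepsilon N},\qquad 0\le p^T(Q_\mu-Q)p\le(p^TQ_\mu b_\mu)^2.$$

The last quantity is $O(N^{-2})$ in mean square norm. By Efron–Stein, both $\operatorname{tr}Q$ and $Np^TQp$ have variance $O(1/N)$. Applying (A.5) to $Q_\mu^{1/2}$ then shows that $b_\mu^TQ_\mu b_\mu-\gamma\to0$ in mean square.

Now take the expected trace, and the expected quadratic form at $p$, of the identity $I=\sum_\mu b_\mu b_\mu^TQ+\varepsilon NQ$. We obtain

$$\frac kN=\frac CN\,\frac{\gamma}{1+\gamma}+\varepsilon\gamma+o(1),\qquad 1=\Big(\frac{C}{1+\gamma}+\varepsilon N\Big)\mathbb E\,p^TQp+o(1). \tag{B.1}$$

Since $k/C\le1-c$, the first equation gives $\gamma\le L$ for large $N$, with $L$ independent of $\varepsilon$.

To bound the smallest eigenvalue, split $B$ into blocks $B_1$ and $B_2$, where $B_2$ has $n_2=\lfloor n/2\rfloor$ rows. Apply the preceding bound to $B_1$. Each eigenvalue of $B_1^TB_1$ below $\varepsilon N$ contributes at least $1/(2\varepsilon N)$ to the trace of its resolvent. So w.h.p. the corresponding eigenvectors span a space $E$ of dimension at most $L\varepsilon N$.

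An $n_2\times j$ matrix with independent isotropic subgaussian rows has its singular values in $\sqrt{n_2}\pm(L\sqrt j+t)$ with probability at least $1-2e^{-ct^2}$ [11, Theorem 5.39]. Choose $\varepsilon$ to be a small constant. Then w.h.p. $\|B_2\|\le L\sqrt N$, and $|B_2v|\ge c\sqrt N|v|$ for all $v\in E$.

Decompose a unit vector as $v=v_E+v_\perp$. We have

$$|B_1v|\ge\sqrt{\varepsilon N}\,|v_\perp|,\qquad|B_2v|\ge c\sqrt N|v_E|-L\sqrt N|v_\perp|.$$

One of these bounds is at least a constant times $\sqrt N$. Thus $M\succeq cNI$.

Finally, take $C=N-d$ and arbitrary $\varepsilon$. Eq. (B.1) gives

$$1+\gamma=N/n+O(\varepsilon)+o(1),\qquad n\,\mathbb Ep^TQp=1+O(\varepsilon)+o(1).$$

Since $Q\preceq M^{-1}\preceq(1+L\varepsilon)Q$ w.h.p., letting $\varepsilon\to0$ proves the lemma. ∎

### C. A Random Linear Program

The statistical dimension of a closed convex cone $\mathcal K$ is $\delta(\mathcal K)=\mathbb E\operatorname{dist}^2(\omega,\mathcal K^\circ)$, where $\omega$ is standard Gaussian and $\mathcal K^\circ$ is the polar cone. We need two facts about it.

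The first is the approximate kinematic formula [4, Theorems 6.1 and 7.1]. Consider a uniformly random subspace of codimension $d$, and let $t>0$. It meets $\mathcal K$ only at zero if $d\ge\delta+t$, and it contains a nonzero point of $\mathcal K$ if $d\le\delta-t$. Each statement fails with probability at most $4\exp[-t^2/(8(\delta+t))]$.

The second is a comparison, which appears in a sharper form in [12]. If $\|T-I\|=o(1)$, then

$$\delta(T\mathcal K)=(1+o(1))\,\delta(\mathcal K)+O(1). \tag{C.1}$$

To see this, let $m(\mathcal K)$ be the expected supremum of $\omega\cdot v$ over $v\in\mathcal K$ with $|v|\le1$. The Poincaré inequality gives $m^2\le\delta\le m^2+1$. Sudakov–Fernique gives $m(T\mathcal K)\le\|T\|\|T^{-1}\|\,m(\mathcal K)$, and the same holds with the two cones exchanged.

**Lemma 3.** *Let $d\to\infty$ and $S/d\to\infty$. Let $h_1,\dots,h_S$ be independent and identically distributed on $(0,S/d]$, with density $(1+o(1))d/S$ uniformly. Let $R$ be a random covariance matrix, possibly dependent on $h$, with $\|R-I\|=o_P(1)$. Suppose that, given $(h,R)$, the $(S+1)\times d$ matrix $\binom{A}{\varphi^T}$ has independent $\mathcal N(0,R)$ columns. Then w.h.p. the polyhedron $\{\xi:A\xi\le h\}$ lies in a ball of constant radius about zero, and*

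$$\max_{A\xi\le h}\varphi\cdot\xi=(1+o_P(1))\sqrt{2\pi d/3}.$$

*Proof.* For the radius, keep the rows with $h_\mu\le L_0$, where $L_0$ is a large constant. Their number is $j=(1+o_P(1))L_0d$. They form a matrix $R_1^{1/2}A_0$, where $A_0$ is standard Gaussian and $\|R_1-I\|=o_P(1)$.

For a fixed unit vector $\xi$, we have $|\Phi(A_0\xi)|\ge0.6\sqrt j$ except with probability $e^{-cj}$. Also $\|A_0\|\le2\sqrt j$ w.h.p. A union bound over a $0.1$-net with at most $21^d$ points shows that w.h.p.

$$|\Phi(R_1^{1/2}A_0\xi)|\ge0.3\sqrt j\,|\xi|\quad\text{for all }\xi.$$

For feasible $\xi$ the left side is at most $L_0\sqrt j$, so $|\xi|\le4L_0$.

For the maximum, fix $\alpha>0$ and define the cone

$$\mathcal K=\{(\lambda,\lambda_0):\lambda\ge0,\ h\cdot\lambda\le\alpha\sqrt d\,\lambda_0\}.$$

Every nonzero element has $\lambda_0>0$. By linear programming duality, the maximum is at most $\alpha\sqrt d$ exactly when $\mathcal K$ contains a nonzero solution of $A^T\lambda-\lambda_0\varphi=0$.

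The matrix $(A^T,-\varphi)$ is a standard Gaussian matrix times a matrix $T$ with $\|T-I\|=o_P(1)$. So this event says that a uniformly random subspace of codimension $d$ meets $T\mathcal K$ nontrivially. By (C.1), it suffices to compute $\delta(\mathcal K)$.

The polar cone consists of the vectors $\tau(h,-\alpha\sqrt d)-(v,0)$ with $\tau\ge0$ and $v\ge0$. Therefore

$$\frac{\delta(\mathcal K)}d=\mathbb E_\omega\min_{\tau\ge0}Z(\tau),\qquad Z(\tau)=\frac1d\Big[\sum_{\mu=1}^S\Phi(\omega_\mu-\tau h_\mu)^2+(\omega_0+\tau\alpha\sqrt d)^2\Big].$$

Fix $\tau>0$. Jointly over $h$ and $\omega$, the variance of $Z(\tau)$ is $O(1/d)$, and its mean tends to

$$\frac\kappa\tau+\alpha^2\tau^2,\qquad\kappa=\int_0^\infty\mathbb E\,\Phi(\omega_1-t)^2\,dt=\frac13\sqrt{\frac2\pi}.$$

This function has a unique positive minimizer $\tau_*$. Its minimum is

$$3(\kappa\alpha/2)^{2/3}=\Big(\alpha\big/\sqrt{2\pi/3}\Big)^{2/3}.$$

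Since $Z$ is convex, $\min Z$ converges in probability to this value. It also converges in $L^1$, because $0\le\min Z\le Z(\tau_*)$ and $Z(\tau_*)$ converges in $L^1$. Hence $\delta(\mathcal K)/d$ has the same limit in probability.

The limit exceeds one if $\alpha>\sqrt{2\pi/3}$ and is less than one if $\alpha<\sqrt{2\pi/3}$. The kinematic formula now proves the lemma. ∎

### D. Derivation of Theorem 1

*Sorting the stimuli:* Set $\zeta=\sqrt{d/N}$ and $h_\mu=-\eta_{\mu1}$. Call a silent stimulus *near* if $h_\mu\le\zeta$ and *far* otherwise. We condition on the sequence of labels (active, near or far). The stimuli are then independent, with the corresponding conditional distributions.

By (A.2) and the Lipschitz continuity of the density, a stimulus is near with probability $(1+o(1))\rho\zeta$. The numbers of near stimuli between successive active ones are independent geometric variables. Their total therefore satisfies

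$$S=(1+o_P(1))\,N\rho\zeta/f, \tag{D.1}$$

so $d\ll S\ll N$. Their margins $h_\mu$ have density $(1+o(1))/\zeta$ on $(0,\zeta]$. W.h.p. there are at most $LN$ far stimuli. We ignore these until the last step.

*Solving the equalities:* Write $w-w^*=\Omega^T(a,v)$ with $a\in\mathbb R^k$ and $v\in\mathbb R^n$. Normalize $\|e\|_*=1$ and write $\Omega e=(p,q)$, so that $|p|^2+|q|^2=1$.

Stack the vectors $(b_\mu,g_\mu)$ as the rows of $(B,G)$ for the active stimuli and of $(B_0,G_0)$ for the near stimuli. The constraints and the objective become

$$Ba+Gv=0,\qquad B_0a+G_0v\le h,\qquad e\cdot(w-w^*)=p\cdot a+q\cdot v.$$

Condition on $B$, $B_0$ and $h$, and assume $M=B^TB\succeq cNI$, as Lemma 2 permits. The matrices $G$ and $G_0$ remain independent and standard Gaussian.

Let $\Pi$ project onto the column space of $B$. The equalities are equivalent to

$$(I-\Pi)Gv=0,\qquad a=-M^{-1}B^TGv.$$

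The first equation imposes $N-d-k=n-d$ independent Gaussian constraints on $v$. Its solutions form a uniformly random $d$-dimensional subspace. For $d=0$ this proves that $\mathcal V_0=\{w^*\}$.

For $d>0$, choose a uniformly random orthonormal basis $V$ of this subspace and write $v=V\xi$. Since $\Pi G$ is independent of $(I-\Pi)G$, the matrices

$$\Gamma=-M^{-1/2}B^TGV,\qquad\Gamma_0=G_0V$$

are standard Gaussian, independent of each other and of $V$. We have $a=M^{-1/2}\Gamma\xi$. The problem is now to maximize $\varphi\cdot\xi$ subject to $A\xi\le h$, where

$$A=B_0M^{-1/2}\Gamma+\Gamma_0,\qquad\varphi=\Gamma^TM^{-1/2}p+V^Tq. \tag{D.2}$$

Almost surely $\varphi\ne0$. Without the silent responses, the objective would therefore be unbounded.

We may represent $V^Tq$ as $|q|\,\omega/\chi$, where $\omega$ contains the first $d$ coordinates of a standard Gaussian vector in $\mathbb R^n$ and $\chi$ is the norm of that whole vector. Define $\varphi^\circ$ by replacing $\chi$ with $\sqrt n$ in Eq. (D.2). Then

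$$|\varphi-\varphi^\circ|=O_P(\sqrt d/N). \tag{D.3}$$

*The remaining correlations are small:* Stack $\sqrt{n/N}\,A$ above $\sqrt n\,\varphi^{\circ T}$. The columns of this matrix are independent centered Gaussian vectors. Their covariance $R$ has blocks

$$R_{11}=\frac nN\left(I+B_0M^{-1}B_0^T\right),\qquad R_{12}=\frac n{\sqrt N}B_0M^{-1}p,\qquad R_{22}=n\,p^TM^{-1}p+|q|^2.$$

We claim that $\|R-I\|=o_P(1)$. Lemma 2 gives $R_{22}\to1$.

For the other blocks, fix $M$, which is independent of $B_0$. By (A.5) and Cauchy–Schwarz, conditioning on an event of probability at least $c\zeta$ gives

$$\mathbb E\left[(b\cdot M^{-1}p)^2\mid\text{near}\right]\le L\zeta^{-1/2}N^{-2}.$$

Hence $\mathbb E|R_{12}|^2\le LS\zeta^{-1/2}/N=O(\sqrt\zeta)$.

For $R_{11}$, fix a unit vector $\lambda\in\mathbb R^S$ and put $X=|M^{-1/2}\sum_\mu\lambda_\mu b_\mu|$. Suppose first that the $b_\mu$ are independent and unconditioned. Then $X$ is $L/\sqrt N$-Lipschitz in the underlying Gaussian variables. By (A.5) and $|\mathbb Eb|\le L$,

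$$\mathbb EX^2=\mathbb E|M^{-1/2}b|^2+\Big[\Big(\sum_\mu\lambda_\mu\Big)^2-1\Big]|M^{-1/2}\mathbb Eb|^2=\operatorname{tr}M^{-1}+O(N^{-1/2}+S/N).$$

Also $\operatorname{tr}M^{-1}\le L$. Gaussian concentration with deviation $\zeta^{1/4}$ shows that $X^2=\operatorname{tr}M^{-1}+o(1)$, uniformly in $\lambda$, except with probability $2e^{-cN\sqrt\zeta}$.

Conditioning all $S$ stimuli to be near multiplies this probability by at most $(L/\zeta)^S$. A union bound over a $1/4$-net multiplies it by at most $9^S$. The result still tends to zero, because $S\log(L/\zeta)=o(N\sqrt\zeta)$. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on this net, so

$$\|B_0M^{-1}B_0^T-(\operatorname{tr}M^{-1})I\|=o_P(1).$$

Lemma 2 gives $(n/N)(1+\operatorname{tr}M^{-1})\to1$, which proves the claim.

*Evaluating the maximum:* Apply Lemma 3 with margins $hS/(d\zeta)$ and variable $\sqrt{N/n}\,S\xi/(d\zeta)$. Using Eq. (D.1), we find that w.h.p.

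$$|\xi|\le Ld/N\quad\text{whenever }A\xi\le h, \tag{D.4}$$

and that

$$\max_{A\xi\le h}\varphi^\circ\cdot\xi=(1+o_P(1))\sqrt{\frac{2\pi d}3}\;\frac{d\zeta}{S\sqrt N}=(1+o_P(1))\,r(d).$$

By (D.3) and (D.4), restoring $\varphi$ changes the maximum by $O_P(d^{3/2}/N^2)=o_P(r(d))$.

W.h.p. $\|\Gamma\|\le L\sqrt N$. Thus every feasible point satisfies $|(a,v)|\le Ld/N$, and hence $|w-w^*|\le Ld/N$.

*Restoring the far stimuli:* Adding constraints preserves the radius bound and the upper bound on the maximum. For the lower bound, choose a maximizer $(a,v)$ using only the active and near stimuli. It is independent of the far stimuli.

A stimulus is far with probability at least $c$. By (A.5), the maximizer violates a given far constraint with probability at most

$$\Pr(b\cdot a+g\cdot v>\zeta\mid\text{far})\le L\exp\!\left(-\frac{c\,\zeta^2}{(d/N)^2}\right)=Le^{-cN/d}.$$

The sum over at most $LN$ far stimuli tends to zero, because $d=o(N/\log N)$. So w.h.p. the maximizer belongs to $\mathcal V_d$. ∎

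### E. Derivation of Theorems 2–4

*Theorem 2:* Write $r=r(d)$ and $\Delta=w-w^*$. Apply Theorem 1 to $e=\pm e_m$. Over $\mathcal V_d$, the values of $\Delta_m$ form an interval with endpoints $\pm(1+o_P(1))\|e_m\|_*r$. This proves (a), and it proves (b) for $W=\infty$.

For finite $W$, we find a solution with $w_m=0$ and $|w|\le|w^*|$. Define

$$\kappa_m=\frac{(\Sigma^{-1}w^*)_m}{\|e_m\|_*\|w^*\|_*}.$$

By (A.4) and $\|e_m\|_*\ge c$, we have $\sum_m\kappa_m^2\le L$. So all but $L/\varepsilon^2$ synapses satisfy $|\kappa_m|\le\varepsilon/4$.

For such a synapse, consider the planar convex set

$$\left\{\left(\frac{\Delta_m}{\|e_m\|_*r},\ \frac{w^*\cdot\Delta}{\|w^*\|_*r}\right):w\in\mathcal V_d\right\}.$$

By Theorem 1, its support function in a unit direction $(\alpha,\beta)$ is

$$\sqrt{1+2\alpha\beta\kappa_m}+o_P(1)\ge1-\varepsilon/4-o_P(1).$$

The coordinate directions show that the set is bounded by a constant w.h.p., so its support function is Lipschitz. Checking a sufficiently fine finite net of directions shows that w.h.p. it contains the disc of radius $1-\varepsilon/2$. In particular, it contains both points $(\pm(1-\varepsilon),-\varepsilon/2)$.

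Choose the sign opposite to $w^*_m$, or either sign if $w_m^*=0$. The corresponding solution has $|\Delta_m|\ge|w^*_m|$. It also satisfies

$$|w|^2-|w^*|^2=2w^*\cdot\Delta+|\Delta|^2\le-c\,\varepsilon(d/N)^{3/2}+L(d/N)^2<0$$

for large $N$. The segment from $w^*$ to $w$ contains the required solution. ∎

*Theorem 3:* Among $P$ stimuli, the number of active responses is $fP+O_P(\sqrt N)$. Solution spaces shrink as stimuli are added.

For (a), choose $d$ with $N^{2/3}\ll d\le\min(\lambda_NN^{2/3}/2,\,N^{3/4})$. W.h.p. the solution space after $P$ stimuli contains $\mathcal V_d$. Since $\sum_ms_m^2\le L|w^*|^2\le L$, at most $L/r(d)^2=o(N)$ synapses have $s_m>r(d)/2$. By Theorem 2(b), the expected number of certain synapses among the rest is $o(N)$. Markov's inequality proves (a).

For (b), the solution space lies w.h.p. between the spaces $\mathcal V_d$ with $d=\lfloor(\lambda\pm\varepsilon)N^{2/3}\rfloor$. The inequality $s_m\le r(d)$ is equivalent to

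$$\sqrt N(\rho/f)s_m\le\sqrt{2\pi/3}\;d^{3/2}/N.$$

Theorem 2 and Markov's inequality show that this criterion classifies all but $o_P(N)$ synapses correctly, apart from those with $|s_m/r(d)-1|<\varepsilon$. Letting $\varepsilon\to0$ and using the continuity of $\mathcal G$ gives Eq. (5). ∎

*Theorem 4:* By hypothesis, $\nu(r)$ is asymptotic to the expression in Eq. (6), so it tends to infinity. Fix a large $t$ and a small $\varepsilon$.

First consider the synapses with $s_m\le tr$. There are $(2\varepsilon+o(1))\nu(r)$ of them with $|s_m/r-1|<\varepsilon$. By Theorem 2, the criterion $s_m\le r$ misclassifies only $o(\nu(r))$ of the others in expectation.

For the stronger synapses, let $\mathcal E$ be the event that $M\succeq cNI$ and (D.4) both hold. This event does not depend on $m$, and it occurs w.h.p. Take $e=e_m/\|e_m\|_*$ in Eq. (D.2). On $\mathcal E$, synapse $m$ can be uncertain only if $s_m\le L|\varphi|\,d/N$. Whenever $M\succeq cNI$,

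$$\mathbb E\left[|\varphi|^2\mid B\right]=d\left(p^TM^{-1}p+|q|^2/n\right)\le Ld/N.$$

Markov's inequality gives

$$\Pr(\mathcal E\text{ occurs and }m\text{ is uncertain})\le Lr^2/s_m^2.$$

Summing over dyadic ranges of $s_m>tr$ bounds the expected number of these uncertain synapses on $\mathcal E$ by

$$L\sum_{j\ge0}\frac{\nu(2^{j+1}tr)}{4^jt^2}\le\frac{L\,\nu(r)}t.$$

Letting $t\to\infty$ and $\varepsilon\to0$ proves Eq. (6). ∎
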